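\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{assumptionB}{Assumption B}

\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Tc}{T_c}
\newcommand{\Tu}{T_u}
\newcommand{\Enc}{\mathrm{En}_c}
\newcommand{\Enu}{\mathrm{En}_u}
\newcommand{\K}{K^{\uparrow}}
\newcommand{\SK}{S_{\K}}
\newcommand{\Jopt}{J_{\min}}
\newcommand{\Sopt}{S_{\Jopt}}
\newcommand{\Sclass}{\mathcal{S}}
\newcommand{\ca}{c_a}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\Post}{\mathrm{Post}}
\newcommand{\E}{\mathbb{E}}
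\newcommand{\tr}[1]{t_{\mathrm{#1}}}
\newcommand{\mk}[1]{M_{\mathrm{#1}}}

\title{\LARGE \bf Least-Intrusive Petri-Net Supervisory Control:\\
A Short Self-Contained Proof of the Threshold Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
This paper gives a short proof of the threshold theorem of Gu and Zhu for supervising an agent that retries after a refusal. The setting is a bounded Petri net that has a safe nonblocking supervisor. The proposer and the environment are stationary, and they draw with positive probability every enabled transition that the conventional maximally permissive supervisor allows. The theorem states that the optimal cost is the unique real solution of a Bellman equation, and that a threshold on this cost defines the maximally permissive least-intrusive supervisor. The original proof uses the Bertsekas--Tsitsiklis theorem on stochastic shortest paths, an analysis of recurrent classes and a mediant lemma. We use none of them. We observe instead that, almost surely, a run that never ends contains infinitely many refusals. The iterated one-round cost of a supervisor therefore converges to its true cost from every initial guess, whether or not its runs end. A monotone sequence and a telescoping sum then give the whole theorem, under the original hypotheses.
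\end{abstract}

\section{Introduction}\label{sec:intro}

An agent built on a large language model (LLM) acts by proposing tool calls, and an injected instruction can make it propose harmful ones. Gu and Zhu~\cite{gu} therefore place a Petri net and a supervisor between the agent and its tools. A refused agent tries again, and each refusal has a cost. Suppose, for example, that a harmless call leads to a state in which the agent keeps asking for a forbidden one. Refusing the harmless call may then be cheaper than allowing it. Hence, the conventional maximally permissive supervisor need not be the one that hinders the agent least.

The main technical result of~\cite{gu}, its Theorem~2, determines which safe calls to refuse. We call it the \emph{threshold theorem}. It assumes a bounded net with a safe nonblocking supervisor, and a stationary proposer and environment that satisfy a support condition (Assumption~B below). It identifies the optimal cost-to-go as the unique real solution of a Bellman equation. It also shows that the maximally permissive least-intrusive supervisor admits a call allowed by the conventional one exactly when admission costs no more than refusal.

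The difficulty is termination. Costs are not discounted, some rounds are free, and some supervisors never finish the task. The proof in~\cite{gu} handles this by the stochastic shortest path theorem of Bertsekas and Tsitsiklis~\cite{bt}, whose hypotheses it verifies by a case analysis on recurrent classes. It then extracts the threshold from a ratio by a mediant lemma, with a separate case for a transition that cannot be removed. Finally, it obtains maximal permissiveness from a sum of optimality gaps. To our knowledge, no other proof has appeared. We simplify it in two ways.

First, we prove a \textbf{convergence lemma} that covers terminating and nonterminating supervisors alike. The conventional supervisor finishes the task, and a stricter one can depart from it only by a refusal. Thus, an endless run almost surely pays for infinitely many refusals. As a result, the iterated one-round cost of a supervisor converges to its true cost, finite or not, from every initial guess. This lemma replaces both the theorem of~\cite{bt} and the verification of its hypotheses.

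Second, we derive optimality, uniqueness, nonblocking and maximal permissiveness from \textbf{one telescoping sum}. This is the sum of gaps that~\cite{gu} uses only in its last step. The lemma makes it valid for any solution of the Bellman equation, before anything is known about termination or optimality. We also keep the one-round cost in additive form, where the threshold is the sign of a summand, so that no mediant is needed.

The theorem is due to~\cite{gu}, and only the proof is offered as new. It uses no result of~\cite{gu} and no theorem of dynamic programming. Its tools are the Markov property and monotone and bounded convergence.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:pre} fixes the notation for nets and supervisors. Section~\ref{sec:loop} describes the model and proves the lemma and the theorem. Section~\ref{sec:example} works out an example, and Section~\ref{sec:concl} concludes.

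\section{Related Work}\label{sec:related}

\textbf{Supervisory control with costs.} Maximally permissive supervisors go back to Ramadge and Wonham~\cite{rw}, and costs on events and on their disablement are studied in~\cite{sl}. In language-measure control~\cite{cr}, a disabled event becomes a self-loop, and the optimal supervisor compares the values of the source and the target of a transition. The closest work is~\cite{gu}, from which we take the model and the statement. Three ingredients of our proof also occur there. These are the positive probability of a firing sequence that leads to a terminal marking, the sum of gaps, and the additive form of the one-round cost. The last one is used in~\cite[Sec.~V-C]{gu} to derive a linear program after the theorem has been proved.

\textbf{Undiscounted dynamic programming.} The general pattern of our argument is classical. Monotone iteration for nonnegative costs is treated by Strauch~\cite{strauch}, and convergence of the iterates for a policy that always terminates is part of~\cite{bt}. Deducing optimality from such convergence is the idea behind the regular policies of Bertsekas~\cite{regular} and the globally stable programs of Peng, Stachurski and Yang~\cite[Thm.~3.2]{psy}. The latter theorem requires a fixed point for every policy, while a supervisor here may have infinite cost. The sum of gaps is a standard performance-difference identity. For instance, Hansson and Wahlberg~\cite[Lemma~1]{hw} prove it for a terminating policy, assuming the Bellman equation. Finally, the geometric bound in our lemma is a textbook device~\cite[Sec.~10.11]{williams}. Our observation is that, applied to the next refusal or the end of the run, this bound settles every question of termination in the theorem.

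\section{Preliminaries}\label{sec:pre}

Let $\N=(P,T,\Pre,\Post)$ be a Petri net with initial marking $M_0\in\mathbb N^{P}$. (The colored nets of~\cite{gu} are unfolded into such nets before any synthesis.) A transition $t$ is \emph{enabled} at a marking $M$ if $M\ge\Pre(\cdot,t)$, and firing it gives $M_t:=M-\Pre(\cdot,t)+\Post(\cdot,t)$. The set $\Q$ of markings reachable from $M_0$ is assumed to be finite. The transitions are split into controllable ones $\Tc$ and uncontrollable ones $\Tu$, and $\Enc(M)$ and $\Enu(M)$ denote those of each kind that are enabled at $M$. We fix a set $\B\subseteq\Q$ of \emph{forbidden} markings and a set $\F\subseteq\Q\setminus\B$ of \emph{terminal} markings. No firing leaves $\F$.

A \emph{supervisor} is a map $S\colon\Q\to2^T$ with $\Tu\subseteq S(M)$ for all $M$. Its \emph{pattern} at $M$ is $\gamma_S(M):=S(M)\cap\Enc(M)$. In its closed loop, only the enabled transitions in $S(M)$ can fire at $M$, and $R(S)$ denotes the set of markings so reachable from $M_0$. The supervisor is \emph{safe} if $R(S)\cap\B=\emptyset$. It is \emph{nonblocking} if its closed loop can reach $\F$ from every marking of $R(S)$.

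Consider the sets $Y\subseteq\Q\setminus\B$ with two properties: no uncontrollable firing leaves $Y$, and from each marking of $Y$ some firing sequence leads to $\F$ inside $Y$. Their union $\K$ has the same properties, and it contains $\F$. As in~\cite{gu}, we assume $M_0\in\K$. This holds whenever a safe nonblocking $S$ exists, since $R(S)$ is then such a set. Put
\[
A(M):=\{t\in\Enc(M)\mid M_t\in\K\}.
\]
The \emph{conventional supervisor} is $\SK(M):=A(M)\cup\Tu$. We call $S$ a \emph{refinement} if $\gamma_S(M)\subseteq A(M)$ for all $M\in\K\setminus\F$. The closed loop of a refinement never leaves $\K$, so every refinement is safe.

\section{The Replanning Closed Loop}\label{sec:loop}

This section first recalls the model of~\cite{gu}. We then study the cost of one fixed supervisor, and finally optimize over supervisors.

\subsection{The plant}

The data are an admission cost $\ca\in[0,1]$, a terminal cost $g\colon\F\to[0,\infty)$, and the following at each $M\in\K\setminus\F$. The \emph{proposer} is a distribution $\pi(\cdot\mid M)$ on $\Tc\cup\{\perp\}$, where $\perp$ stands for an invalid proposal. The \emph{environment} has a probability $\mu(M)$ of moving, which is zero if $\Enu(M)=\emptyset$, and a distribution $\rho(\cdot\mid M)$ on $\Enu(M)$ if $\mu(M)>0$.

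\begin{definition}\label{def:loop}
Under a refinement $S$, a \emph{round} at $M\in\K\setminus\F$ takes one of two forms.
\begin{enumerate}
\item[(a)] With probability $\mu(M)$, a transition is drawn from $\rho(\cdot\mid M)$ and fires at no cost.
\item[(b)] With probability $1-\mu(M)$, a proposal is drawn from $\pi(\cdot\mid M)$. It fires at cost $\ca$ if it lies in $\gamma_S(M)$. If not, it is \emph{refused} at cost $1$, and the marking stays $M$.
\end{enumerate}
Let $X_k$ be the marking at the start of round $k\ge0$, and let $\mathrm{cost}_k$ be the cost of that round. The run ends at $\tau:=\inf\{k\mid X_k\in\F\}$. For $M\in\K$, the \emph{cost} of $S$ is
\[
J_S(M):=\E_S\Big[\sum_{k<\tau}\mathrm{cost}_k+g(X_\tau)\Bigm| X_0=M\Big]
\]
if $\tau<\infty$ almost surely, and $J_S(M):=\infty$ otherwise.
\end{definition}

The \emph{admissible} patterns at $M\in\K\setminus\F$ form the set
\[
\Gamma(M):=\{\gamma\subseteq A(M)\mid\gamma\ne\emptyset\text{ or }\mu(M)>0\}.
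\]
Let $\Sclass$ be the finite set of safe nonblocking supervisors with $\gamma_S(M)\in\Gamma(M)$ on $\K\setminus\F$, and put $\Jopt(M):=\min_{S\in\Sclass}J_S(M)$. The proof below shows that $\Sclass\ne\emptyset$. A supervisor $S\in\Sclass$ is \emph{least intrusive} if $J_S(M_0)=\Jopt(M_0)$. It is \emph{maximally permissive least-intrusive} if, in addition, every least-intrusive $\tilde S$ satisfies $\gamma_{\tilde S}(M)\subseteq\gamma_S(M)$ on $R(\tilde S)\setminus\F$. We work under the assumption of~\cite{gu}.

\begin{assumptionB}
Let $M\in\K\setminus\F$. \textbf{B1}: $\pi(t\mid M)>0$ for $t\in A(M)$. \textbf{B2}: $\rho(t\mid M)>0$ for $t\in\Enu(M)$. \textbf{B3}: $\mu(M)>0$ if $\Enu(M)\ne\emptyset$, and $\mu(M)<1$ if $A(M)\ne\emptyset$.
\end{assumptionB}

Let $p(t\mid M)$ be the probability that $t$ is drawn in a round at $M$. It equals $\mu(M)\rho(t\mid M)$ for $t\in\Enu(M)$ and $(1-\mu(M))\pi(t\mid M)$ for $t\in A(M)$, whatever the supervisor. Assumption~B enters the proof only through
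\begin{equation}\label{eq:pos}
p(t\mid M)>0\quad\text{for all }t\in\Enu(M)\cup A(M).
\end{equation}

A \emph{continuation} is a function $J\colon\K\to\mathbb R$ with $J=g$ on $\F$. At a given $M\in\K\setminus\F$, we abbreviate $\mu=\mu(M)$, $\pi(\cdot)=\pi(\cdot\mid M)$ and $\E_\rho[J]=\sum_t\rho(t\mid M)J(M_t)$, with $\mu\E_\rho[J]=0$ if $\mu=0$. One round under $\gamma\subseteq A(M)$, followed by $J$, has expected cost
\begin{multline}\label{eq:onestep}
\Psi_\gamma J(M):=\mu\E_\rho[J]+(1-\mu)\Big[\sum_{t\in\gamma}\pi(t)\big(\ca+J(M_t)\big)\\
+\big(1-\pi(\gamma)\big)\big(1+J(M)\big)\Big].
\end{multline}
The theorem is stated in~\cite{gu} in terms of the \emph{pattern value}
\[
\Phi_\gamma J(M):=\frac{\mu\E_\rho[J]+(1-\mu)\big[1+\sum_{t\in\gamma}\pi(t)v_t\big]}{D_\gamma},
\]
for $\gamma\in\Gamma(M)$. Here $v_t:=J(M_t)+\ca-1$, and $D_\gamma:=\mu+(1-\mu)\pi(\gamma)$ is positive by Eq.~\eqref{eq:pos}. Expanding gives
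\begin{equation}\label{eq:ratio}
\Psi_\gamma J(M)-J(M)=D_\gamma\big(\Phi_\gamma J(M)-J(M)\big).
\end{equation}

\subsection{The cost of a fixed supervisor}

For a refinement $S$, let $\Psi_SJ$ be the continuation that equals $\Psi_{\gamma_S(M)}J(M)$ at each $M\in\K\setminus\F$. Write $\tau_n:=\min\{\tau,n\}$. Conditioning on the first round shows, by induction on $n$, that
\begin{equation}\label{eq:horizon}
\Psi_S^nJ(M)=\E_S\Big[\sum_{k<\tau_n}\mathrm{cost}_k+J(X_{\tau_n})\Bigm|X_0=M\Big].
\end{equation}
The following lemma lets $n$ tend to infinity without assuming that runs end.

\begin{lemma}\label{lem:conv}
Under Assumption~B, $J_{\SK}$ is finite on $\K$. Moreover, for every refinement $S$, every continuation $J$ and every $M\in\K$,
\[
\lim_{n\to\infty}\Psi_S^nJ(M)=J_S(M)\in[0,\infty].
\]
\end{lemma}

\begin{proof}
Call a round at $M$ a \emph{veto} if it refuses a transition of $A(M)$. From each marking of $\K\setminus\F$, a shortest firing sequence to $\F$ inside $\K$ has length at most $L:=|\K|$. By Eq.~\eqref{eq:pos}, the draw probabilities along each such sequence have product at least some fixed $\varepsilon>0$. So, with probability at least $\varepsilon$, the run follows the sequence until it meets a veto or ends. By the Markov property, for all $m,j\ge0$,
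\begin{multline*}
\mathbb P_S\big(\tau>m+jL\text{, and no veto occurs}\\
\text{in rounds }m,\dots,m+jL-1\big)\le(1-\varepsilon)^j .
\end{multline*}
Since $\SK$ never vetoes, the case $m=0$ gives $\E_{\SK}[\tau]\le L/\varepsilon$, so $J_{\SK}$ is finite. For any $S$, let $j\to\infty$ and take the union over $m$. Almost surely, a run then either ends or contains infinitely many vetoes.

Now consider Eq.~\eqref{eq:horizon}. If $\tau<\infty$ almost surely, it tends to $J_S(M)$, by monotone convergence for the sum and bounded convergence for the last term. Otherwise, infinitely many vetoes, each of cost $1$, occur with positive probability. As $J$ is bounded, Eq.~\eqref{eq:horizon} then tends to $\infty=J_S(M)$.
\end{proof}

\subsection{Threshold synthesis}

For a continuation $J$, a marking $M\in\K\setminus\F$ and $t\in A(M)$, the \emph{gain} from admitting $t$ instead of refusing it is
\[
d_J(M,t):=1+J(M)-\ca-J(M_t).
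\]
The \emph{threshold supervisor} of $J$ is the refinement
\begin{equation}\label{eq:threshold}
S_J(M):=\{t\in A(M)\mid d_J(M,t)\ge0\}\cup\Tu
\end{equation}
on $\K\setminus\F$, with $S_J(M):=\SK(M)$ elsewhere. Thus, it admits $t\in A(M)$ if and only if $J(M_t)\le J(M)+1-\ca$. We can now state and prove the threshold theorem.

\begin{theorem}[{\cite[Thm.~2]{gu}}]\label{thm:main}
Let $\Q$ be finite, let $M_0\in\K$, and let Assumption~B hold. Then $\Jopt$ is the unique real-valued function $J$ on $\K$ that equals $g$ on $\F$ and satisfies
\begin{equation}\label{eq:bellman}
J(M)=\min_{\gamma\in\Gamma(M)}\Phi_\gamma J(M),\qquad M\in\K\setminus\F .
\end{equation}
Moreover, $\Sopt$ is a maximally permissive least-intrusive supervisor.
\end{theorem}

\begin{proof}
\emph{Step (i): the threshold.} In terms of gains, Eq.~\eqref{eq:onestep} reads
\begin{multline}\label{eq:additive}
\Psi_\gamma J(M)=\mu\E_\rho[J]+(1-\mu)\big(1+J(M)\big)\\
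-\sum_{t\in\gamma}p(t\mid M)\,d_J(M,t).
\end{multline}
Hence $\gamma_{S_J}(M)$ minimizes $\Psi_\gamma J(M)$ over all $\gamma\subseteq A(M)$, and by Eq.~\eqref{eq:pos} it contains every other minimizer. Write $\Psi J:=\Psi_{S_J}J$ for this minimum. Then Eq.~\eqref{eq:bellman} is equivalent to $\Psi J=J$. Indeed, the two differences in Eq.~\eqref{eq:ratio} have the same sign for admissible $\gamma$, and the only inadmissible pattern, $\gamma=\emptyset$ at $\mu=0$, has $\Psi_\gamma J(M)-J(M)=1>0$.

\emph{Step (ii): a solution exists.} By Eq.~\eqref{eq:onestep}, $\Psi$ is monotone and continuous, being a finite minimum of affine maps with nonnegative coefficients. Let $J^0$ be the continuation that vanishes outside $\F$. Since $\Psi J^0\ge J^0$, the sequence $\Psi^nJ^0$ is nondecreasing. It is bounded by Lemma~\ref{lem:conv}, because $\Psi^nJ^0\le\Psi_{\SK}^nJ^0\to J_{\SK}<\infty$. Its limit is a fixed point of $\Psi$.

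\emph{Step (iii): every solution is $\Jopt$.} Let $\Psi J=J$, and let $S$ be a refinement. Its \emph{gap} $e_S:=\Psi_SJ-J$ is nonnegative by Step~(i) and vanishes on $\F$. Apply Eq.~\eqref{eq:horizon} with $n=k$ to $\Psi_SJ$ and to $J$, and subtract. This gives $\Psi_S^{k+1}J(M)-\Psi_S^kJ(M)=\E_S[e_S(X_{\tau_k})\mid X_0=M]$. Summing over $k$ and using Lemma~\ref{lem:conv}, we obtain
\begin{equation}\label{eq:gap}
J_S(M)=J(M)+\E_S\Big[\sum_{k<\tau}e_S(X_k)\Bigm|X_0=M\Big].
\end{equation}
Thus $J_S\ge J$, with equality for $S=S_J$, whose gap is zero. In particular, $S_J$ has finite cost, so its runs end almost surely from every marking of $\K$. It is therefore nonblocking, and its patterns are admissible, since an empty pattern at $\mu=0$ would trap the run. As a refinement, it is also safe. Hence $S_J\in\Sclass$ and $J=\Jopt$. This proves the first claim and shows that $\Sopt$ is least intrusive.

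\emph{Step (iv): maximal permissiveness.} Let $S$ be least intrusive and let $M\in R(S)\setminus\F$. A closed-loop firing sequence from $M_0$ to $M$ avoids $\F$, since no firing leaves $\F$. By Eq.~\eqref{eq:pos}, the run follows it with positive probability. As $J_S(M_0)=\Jopt(M_0)$, Eq.~\eqref{eq:gap} forces $e_S(M)=0$. So $\gamma_S(M)$ is a minimizer in Step~(i), and $\gamma_S(M)\subseteq\gamma_{\Sopt}(M)$.
\end{proof}

The proof also gives the price of every departure from the threshold rule. Let $\Delta_S(M)$ be the symmetric difference of $\gamma_S(M)$ and $\gamma_{\Sopt}(M)$.

\begin{corollary}\label{cor:excess}
Under the hypotheses of Theorem~\ref{thm:main}, every refinement $S$ satisfies Eq.~\eqref{eq:gap} with $J=\Jopt$ and
\[
e_S(M)=\sum_{t\in\Delta_S(M)}p(t\mid M)\,\big|d_{\Jopt}(M,t)\big| .
\]
\end{corollary}

\begin{proof}
Subtract Eq.~\eqref{eq:additive} for $\gamma_{\Sopt}(M)$ from Eq.~\eqref{eq:additive} for $\gamma_S(M)$. The gains are nonnegative on $\gamma_{\Sopt}(M)$ and negative on the rest of $A(M)$.
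\end{proof}

\begin{remark}
Lemma~\ref{lem:conv} is not a general fact about nonnegative costs, and it fails without B1. Take one nonterminal marking with a controllable self-loop and a controllable exit to $\F$. Let $\ca=0$, and let the agent always propose the self-loop. Then $\Psi_{\SK}J=J$ for every continuation $J$, while $J_{\SK}=\infty$ at that marking. Under B1 the exit is eventually proposed, and the supervisor must either let the run end or pay.
\end{remark}

\section{Example: A Harmless Call Worth Refusing}\label{sec:example}

We illustrate the theorem on the net of~\cite[Example~1]{gu}, for arbitrary $\ca\in[0,1]$. All transitions are controllable, $\mu=0$ and $g=0$. At $M_0=\mk{start}$, the agent proposes $\tr{enter}$, leading to $\mk{room}$, with probability $a\in(0,1)$. Otherwise, it proposes $\tr{direct}$, leading to the terminal marking $\mk{goal}$. At $\mk{room}$, it proposes $\tr{fault}$, leading to a forbidden marking, with probability $b\in(0,1)$. Otherwise, it proposes $\tr{exit}$, leading to $\mk{goal}$. Thus $\SK$ refuses only $\tr{fault}$.

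Since $\mu=0$, Eq.~\eqref{eq:additive} turns $\Psi J=J$ into
\begin{equation}\label{eq:unit}
\sum_{t\in A(M)}\pi(t\mid M)\max\{d_J(M,t),0\}=1 .
\end{equation}
Suppose that $\delta:=\ca+\frac{b}{1-b}-\frac{1}{1-a}>0$, and take
\[
J(\mk{start})=\ca+\frac{a}{1-a},\qquad J(\mk{room})=\ca+\frac{b}{1-b}.
\]
The gains of $\tr{direct}$, $\tr{exit}$ and $\tr{enter}$ are $1/(1-a)$, $1/(1-b)$ and $-\delta$, respectively. Hence Eq.~\eqref{eq:unit} holds at both markings, so $J=\Jopt$ and $\Sopt$ refuses $\tr{enter}$. Under $\SK$, the run spends exactly one round at $\mk{start}$, and Corollary~\ref{cor:excess} gives $J_{\SK}(M_0)-\Jopt(M_0)=a\delta$. The condition $\delta>0$ becomes $b>a$ for $\ca=1$ and $b(2-a)>1$ for $\ca=0$, in agreement with~\cite{gu}.

\section{Conclusion}\label{sec:concl}

We have proved the threshold theorem of~\cite{gu} under its original hypotheses and without the theory of stochastic shortest paths. The one fact about the dynamics that the proof needs is that a refinement can keep a run alive forever only by refusing infinitely often. Given this fact, a monotone sequence produces a solution of the Bellman equation, and a telescoping sum shows that its threshold supervisor is nonblocking, least intrusive and maximally permissive among the least-intrusive ones. Like the original, the proof assumes a finite reachability set and a stationary proposer and environment. Agents that adapt to refusals remain outside its scope.

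\end{document}
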